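# On the Capacity of a Quantum Entanglement Switch with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a switch that stores $m$ qubits can deliver entanglement to $k$ users when every protocol of local operations and classical communication is allowed. Links produce perfect Bell pairs at Poisson times, operations are ideal, and the users' memories are unlimited. For GHZ states shared by all users, we determine the capacity exactly, with a strong converse, in three cases: identical links and any $m$; two users and any $m$; and a unique slowest link and all sufficiently large $m$. With identical links, one stored qubit already gives a fraction $1-O(k^{-1/2})$ of the infinite-memory capacity. For Bell pairs among $k\ge3$ users, with each link carrying less than half of the total rate, we show that the capacity lost to finite memory is $\Theta(\rho^{2m})$, where $\rho<1$ is the largest link load. The standard policy loses $\Theta(\rho^m)$. Our protocol stores its reserve in a quantum code. For identical links, no entanglement swapping policy attains the same exponent.

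## I. Introduction

A quantum switch turns link-level entanglement into entanglement among end users. Links succeed at random times, so the switch needs quantum memory. A basic design question is how much end-to-end entanglement a given amount of memory can support.

Vardoyan, Guha, Nain and Towsley [1] posed this question for a star with $k$ users, in which link $l$ generates Bell pairs at rate $\mu_l$ and any $n$ users wish to share a Greenberger–Horne–Zeilinger (GHZ) state. They analyzed a policy that stores qubits until $n$ distinct links are represented and then measures them jointly. With infinite memory and a stable queue, this policy wastes nothing and is optimal. With finite memory, a queueing analysis gives the throughput of one policy and leaves open what others could do. The switch might compress or encode what it stores, and the users might combine partial results.

In this paper we study the capacity $C_n(m)$ over all protocols in which the switch keeps at most $m$ qubits between arrivals. We assume ideal operations and unlimited memory at the users. Write $\gamma=\sum_l\mu_l$ and $\rho_l=\mu_l/(\gamma-\mu_l)$. Our contributions are the following.

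1. For $n=k$ and identical links of rate $\mu$, we prove that $C_k(m)=(k\mu-v)/(k-1)$ for every $m\ge1$, where $v$ is a stationary rate of an explicit finite continuous-time Markov chain (CTMC). For $m\ge\ln 4k$, the relative loss against infinite memory is of order $(\ln k)/(km)$.
2. For $n=k$ and a unique slowest link, we give a closed form for $C_k(m)$ for all sufficiently large $m$. For $k=2$ it holds for all rates and all $m$, and shows that the policy of [1] is optimal among all protocols.
3. For $n=2<k$ and $\rho=\max_l\rho_l<1$, we prove that $\gamma/2-C_2(m)=\Theta(\rho^{2m})$. The memory needed for a given loss is thus half of what the policy of [1] needs, up to an additive constant depending on $k$ and the rates. For identical links and large $m$, every swapping policy is strictly suboptimal.

Section II reviews related work and Section III defines the model. Section IV proves an upper bound for all protocols. Sections V and VI treat $k$-partite and bipartite entanglements. Section VII gives numerical examples and Section VIII concludes. Longer proofs are in the appendices.

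## II. Background

In [2], Nain *et al.* prove that the infinite-memory switch of [1] with identical links is stable exactly when $k>n$. Memory-limited switches and repeaters are studied further in [3], [4]. In these works the switch stores link qubits and swaps them, and capacity is defined within that class of operations.

In [5], Avis *et al.* analyze a central node that waits for all links before distributing a GHZ state, and compare it with a scheme in which users merge Bell pairs. The Piecemaker protocol of Prielinger *et al.* [6] fuses each arriving pair into a growing GHZ state. This improves fidelity at the same rate as waiting for all links, and we use the same fusion step. In [7], Hu *et al.* find the minimum switch memory needed to distribute one copy of a graph state. That is the closest converse we know of. It does not address rates.

Cut bounds for general protocols between two end users appear in [8], [9], and [9] treats a noisy memory as a channel from one time to another. For static networks of Bell pairs and GHZ states, the optimal GHZ distillation rate is now known. Achievability follows from Vrana and Christandl [10], and the converse is proved by Sun [11]; see also [12], [13] for Bell-pair networks. Lemmas 1 and 2 below belong to this static theory, and we do not claim them as new. A switch raises a further difficulty, since it must decide what to keep without knowing which links will succeed next.

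## III. Model and Objectives

Let $2\le n\le k$ and $m\ge1$. Link $l$ creates Bell pairs between user $l$ and the switch according to a Poisson process of rate $\mu_l>0$, independently of the other links. We call these events *arrivals*. Their link labels $a_1,a_2,\dots$ are i.i.d. with $P(a_t=l)=\mu_l/\gamma$. The system is *homogeneous* if all $\mu_l$ equal $\mu$.

A protocol starts with no entanglement and runs for $N$ arrivals. After each arrival, its label is announced and the $k+1$ nodes perform any finite sequence of local operations and classical communication (LOCC). The switch may then keep at most $m$ qubits until the next arrival. The arriving qubit and temporary workspace are not counted. Classical memory and the users' quantum memories are unlimited. Operations are instantaneous and noiseless, which is the case $q=1$, $\alpha=0$ of [1].

For a set $S$ of users, let $\mathrm{GHZ}_S=(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$. A rate $R$ is *achievable* if there are protocols and integers $K_S=K_S(N)$, for $|S|=n$, such that $\sum_SK_S\ge RN/\gamma$ and the fidelity of the users' output with $\bigotimes_S\mathrm{GHZ}_S^{\otimes K_S}$ tends to one as $N\to\infty$. Fidelity means squared overlap, averaged over arrivals and measurement outcomes. The capacity $C_n(m)$ is the supremum of the achievable rates.

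In achievability proofs we may work with mean yields. Indeed, by repeating a protocol independently and applying the law of large numbers, the users can secure any yield below the mean on every set $S$ simultaneously.

## IV. An Upper Bound for All Protocols

### A. The Token Chain

Let $\mathcal P$ be a partition of the users into $r\ge2$ parts, and put $\mu_J=\sum_{l\in J}\mu_l$. Give each part $J$ a token at position $z_J(0)=0$. At an arrival on a link of $J$, its token advances one step. Any token that is now more than $m$ behind the foremost token is then *dragged* forward one step. Equivalently,
$$
z_J(t)=\max_{I\in\mathcal P}\big[z_I(t-1)+\mathbf 1\{a_t\in I\}-m\,\mathbf 1\{I\ne J\}\big].\tag{1}
$$
We call $z^*(t)=\max_Jz_J(t)$ the *front*.

The lags $d_J=z^*-z_J\in\{0,\dots,m\}$ form a CTMC. For each $J$, the following transition occurs at rate $\mu_J$:

- if $d_J>0$, then $d_J\to d_J-1$;
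- if $d_J=0$, then the front advances and $d_I\to\min(d_I+1,m)$ for all $I\ne J$.

From any state, $2m$ consecutive arrivals in one fixed part lead to the same state. The chain therefore has a unique stationary distribution $\pi$, and almost surely and in mean,
$$
\frac{\gamma\, z^*(N)}{N}\to v_{\mathcal P}:=\sum_{J\in\mathcal P}\mu_J\,\pi(d_J=0).\tag{2}
$$

Suppose $\mathcal P$ separates user $l$ from the rest. The lead of $l$'s token is a birth-death process on $\{-m,\dots,m\}$, with stationary probabilities proportional to $\rho_l^{\,j}$. The other token advances at rate $\gamma-\mu_l$, and it is dragged at rate $\mu_l$ while the lead equals $m$. Hence $\gamma-v_{\mathcal P}$ equals
$$
\lambda_l(m):=\mu_l\left(1-\frac{\rho_l^{2m}}{1+\rho_l+\dots+\rho_l^{2m}}\right).\tag{3}
$$

### B. The Bound

We need a one-shot form of the static converse. Appendix A derives it by the method of [11].

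**Lemma 1.** *Suppose $r\ge2$ parties share $e$ Bell pairs in total, each between two distinct parties. The output of any LOCC protocol has fidelity at most $2^{e/(r-1)-K}$ with $K$ copies of the $r$-party GHZ state.*

**Proposition 1.** *For all link rates, all $m$ and $n$, and every partition $\mathcal P$ into $r\ge2$ parts,*
$$
C_k(m)\le\frac{\gamma-v_{\mathcal P}}{r-1},\qquad C_n(m)\le\frac1n\sum_{l=1}^k\lambda_l(m).\tag{4}
$$
*At any rate above either bound, the fidelity tends to zero.*

*Proof.* Condition on $a_1,\dots,a_N$ and treat each part as a single party. We let these parties simulate the switch.

Choose hosts $h_1,\dots,h_{N+1}\in\mathcal P$, and let $h_t$ perform the switch's operations at step $t$. If $a_t\in h_t$, the arriving pair is prepared locally. Otherwise it costs one Bell pair between two parts. If $h_{t+1}\ne h_t$, the memory is teleported to the new host at a cost of $m$ Bell pairs. The output is thus reproduced exactly by LOCC from
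$$
N-\sum_{t=1}^N\big(\mathbf 1\{a_t\in h_t\}-m\,\mathbf 1\{h_{t+1}\ne h_t\}\big)
$$
Bell pairs.

The hosts may depend on the entire arrival sequence. By induction on $N$ using (1), the largest value of the sum subject to $h_{N+1}=J$ is $z_J(N)$. So $N-z^*(N)$ pairs suffice.

Each part can locally reduce its share of a $k$-party GHZ state to one qubit. By Lemma 1, the conditional fidelity with $K$ such states is at most
$$
\min\left\{1,\;2^{(N-z^*(N))/(r-1)-K}\right\}.
$$
If $K\ge RN/\gamma$ and $R>(\gamma-v_{\mathcal P})/(r-1)$, this tends to zero almost surely by (2), and hence in mean.

For the second bound, suppose $\eta:=(nR-\sum_l\lambda_l)/k>0$. For each $N$, some user $l$ has $\sum_{S\ni l}K_S\ge(\lambda_l+\eta)N/\gamma$. Between $l$ and the other users taken together, these target states are locally equivalent to Bell pairs. The argument above, with $r=2$, shows that the fidelity tends to zero. ∎

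The same bounds hold if the switch has noisy memories or unreliable measurements, because an ideal switch can simulate both.

## V. Capacity for $k$-Partite Entanglements

### A. The Homogeneous Case

The simulation in Proposition 1 uses full knowledge of future arrivals. For identical links, a switch with no such knowledge attains the bound.

**Theorem 1.** *For a homogeneous system with $k\ge2$ and $m\ge1$,*
$$
C_k(m)=\frac{k\mu-v}{k-1},\tag{5}
$$
*where $v$ is the front speed (2) for the partition into single users. Above this rate the fidelity tends to zero.*

We use the following known result.

**Lemma 2** ([10, Theorem 1.1]; stated in this form in [11, Theorem 1 and Example 1]). *Let $2\le s\le n$, and let $\psi$ consist of one GHZ state on every $s$-subset of $n$ users. From many copies of $\psi$, LOCC yields $\binom ns\frac{s-1}{n-1}$ $n$-party GHZ states per copy, with vanishing error.*

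Suppose that all $s$-subsets of the $k\ge n$ users receive GHZ states at the same rate. Divide each subset's states equally among the $n$-sets containing it, and apply Lemma 2 on each $n$-set. Each $s$-party state is then worth $(s-1)/(n-1)$ target states.

*Proof of Theorem 1.* The converse is Proposition 1, so it remains to give a protocol.

An *open group* is a GHZ state shared by a set of users, its members, and one qubit of the switch. A new link pair is an open group with one member. The switch has two operations.

- *Join.* It applies a CNOT from a group's qubit to a newly arrived qubit and measures the latter in the computational basis. After a Pauli correction, the arriving user is a member.
- *Close.* It measures the group's qubit in the $X$ basis. After a correction, the members share a GHZ state.

The switch runs the token chain with one token per user. It numbers the groups $1,2,\dots$ and keeps open those with numbers in $(z^*-m,\,z^*]$. This takes at most $m$ qubits.

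An arrival on link $l$ is assigned to group $z_l+1$, where $z_l$ is the position just before the arrival. If $z_l<z^*$, this group is open because $z_l\ge z^*-m$, and $l$ joins it. If $z_l=z^*$, the arriving pair becomes group $z^*+1$, and group $z^*+1-m$ is closed if it exists. Since $z_l$ increases at every arrival on link $l$, no user is assigned to the same group twice.

After $N$ arrivals, the switch closes the remaining groups. There are $z^*(N)$ groups in total, and every arrival belongs to exactly one of them. Therefore
$$
\sum_{\text{groups }G}(|G|-1)=N-z^*(N).
$$
By symmetry, the mean number of groups with a given member set depends only on the size of that set. Repetition and Lemma 2 give $(N-\mathbb E z^*(N))/(k-1)$ target states per $N$ arrivals. Letting $N\to\infty$ and using (2) proves (5). ∎

### B. Effect of Memory Size

With unlimited memory, the capacity for $n=k$ is $\mu$. The next result describes how (5) approaches it. Let
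$$
Q(n)=\sum_{j=1}^n\prod_{i=1}^{j-1}\Big(1-\frac in\Big)\sim\sqrt{\pi n/2}
$$
be Ramanujan's function [14].

**Proposition 2.** *Consider a homogeneous system.*

*(a) For all $2\le n\le k$,*
$$
C_n(1)\ge\frac{k\mu}{n-1}\Big(1-\frac1{Q(n)}\Big),
$$
*with equality when $n=k$.*

*(b) For $m\ge\ln4k$,*
$$
\frac{\ln k}{11\,(k-1)\,m}\le1-\frac{C_k(m)}{\mu}\le\frac{2\ln 4k}{(k-1)\,m}.
$$

The proof is in Appendix B. By part (a), a single qubit attains a fraction $1-O(n^{-1/2})$ of the infinite-memory value $k\mu/n$, uniformly in $k\ge n$.

For comparison, take $n=k$ and a policy that stores up to $B$ unprocessed qubits per link and measures one from every link at once. Let $D$ be the difference between the stocks of links 1 and 2. Measurements leave $D$ unchanged. An arrival on one of these links raises $D^2$ by one on average, and a discard lowers it by at most $2B+1$. Since $D$ is bounded, the relative loss is at least $1/(2B+1)$.

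A relative loss of $\varepsilon$ therefore requires at least $k(1/\varepsilon-1)/2$ qubits of buffer space under such a policy. By part (b), the optimal protocol needs only $O\big((1+\frac1{k\varepsilon})\ln k\big)$.

### C. The Heterogeneous Case

**Theorem 2.** *(a) If $k=2$, then $C_2(m)=\lambda_1(m)$ for all rates and all $m\ge1$.*

*(b) If $k\ge3$ and $\mu_1<\mu_j$ for all $j\ne1$, there is an $m_0$, depending on $k$ and the rates, such that $C_k(m)=\lambda_1(m)$ for all $m\ge m_0$.*

*In both cases the fidelity tends to zero at higher rates.*

The converse is Proposition 1 with the partition that isolates user 1.

For (a), the switch swaps whenever possible and discards only when its memory is full. The signed stock is the birth-death process used in (3), so the throughput is $\lambda_1(m)$. This is the policy of [1] with $B=m$.

For (b), the switch keeps a stock of open groups that lack only the slowest user. It uses the surplus of the faster links to repair the rare groups that it must close early. Appendix B gives the proof.

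## VI. Capacity for Bipartite Entanglements

Now let $n=2$ and $k\ge3$, and assume the stability condition of [1], namely $\rho=\max_l\rho_l<1$. With buffer size $B=m$, the policy of [1] stores at most $m$ qubits in total. By the stationary distribution found there, its throughput falls short of $\gamma/2$ by $\frac12\pi_0\sum_l\mu_l\rho_l^m=\Theta(\rho^m)$, where $\pi_0$ is the probability that the memory is empty.

### A. The Optimal Exponent

**Theorem 3.** *Let $k\ge3$ and $\rho<1$, and put $\mu_{\max}=\max_l\mu_l$. There is a constant $A$, depending only on $k$ and the rates, such that for all $m\ge1$,*
$$
\tfrac12\mu_{\max}(1-\rho)\,\rho^{2m}\le\frac\gamma2-C_2(m)\le A\rho^{2m}.\tag{6}
$$

It follows that, as $\varepsilon\to0$ with $k$ and the rates fixed, the least memory giving a loss of at most $\varepsilon$ is
$$
\frac{\ln(1/\varepsilon)}{2\ln(1/\rho)}+O(1).
$$

The lower bound in (6) follows from (3) and (4). To match it, the switch must absorb a burst of about $2m$ arrivals on any one link. It does so by keeping its memory nearly full of a reserve that every user can consume. The first half of a burst consumes the reserve, and the second half fills the space that this frees.

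The reserve is built from a quantum code of distance two. Such codes are standard [15]. Here the code lets the switch postpone the choice of which users to connect.

**Lemma 3.** *Let $g=2(k-2)$. From two link pairs with each user, the switch can form a* block *that occupies $g$ of its qubits. Later, for any user $l$, it can* release *the block by consuming $g$ further pairs of link $l$. This leaves $l$ sharing two Bell pairs with every other user.*

*Proof.* Label the basis of two qubits by $\mathbb F_4$, and define
$$
X(a)|x\rangle=|x+a\rangle,\qquad Z(b)|x\rangle=(-1)^{\operatorname{tr}(bx)}|x\rangle.
$$
Choose nonzero $c_1,\dots,c_k\in\mathbb F_4$ with sum zero. For even $k$ take all ones. For odd $k$ take the three nonzero elements, followed by ones. The 16 operators $\bigotimes_lX(a)Z(c_lb)$, with $a,b\in\mathbb F_4$, then form an abelian group. The switch measures them on its $2k$ qubits.

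The projector $\Pi$ of any outcome is $1/16$ times a signed sum of these operators. Every operator other than the identity has a traceless factor in each of the $k$ positions. Hence $\Pi$ has rank $4^{k-2}$, and $\operatorname{Tr}_l\Pi=I/4$ for every $l$. The switch stores the range of $\Pi$ in $g$ qubits.

The joint state is pure, and the users' marginal is $\Pi^{\mathsf T}/4^{k-2}$. So for every $l$, the users other than $l$ are jointly maximally mixed. To release the block, the switch teleports its $g$ qubits to $l$. User $l$ now holds a purification of that maximally mixed state, and a local unitary turns it into the stated Bell pairs. ∎

A block and its release use $2k+g=4(k-1)$ link pairs and deliver $2(k-1)$ Bell pairs, so nothing is wasted. Appendix C gives a policy for forming and releasing blocks and completes the proof of Theorem 3.

### B. Comparison with Swapping Policies

A *swapping policy* may store link qubits, discard them, or deliver a Bell pair by measuring two qubits from distinct links. Its decisions may depend arbitrarily on the past. In particular, it may delay swaps.

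**Proposition 3.** *Consider a homogeneous system with $k\ge3$, so that $\rho=1/(k-1)$. Let $L=\lfloor2m(k-1)/k\rfloor+1$. Every swapping policy with memory $m$ has throughput at most*
$$
\frac\gamma2-\frac{\gamma\rho^L}{24L}.
$$

See Appendix C for the proof. Together with (6), this shows that the loss of the best swapping policy exceeds the optimal loss by a factor growing exponentially in $m$.

## VII. Numerical Observations

Table I evaluates Proposition 2(a) for $n=k$. It also lists the rate $\mu/H_k$, where $H_k=\sum_{i\le k}1/i$, obtained by completing one GHZ state before starting the next. This is the rate of the protocols of [5], [6] in our Poisson model.

**Table I.** GHZ rate as a fraction of $\mu$.

| $k$ | 2 | 3 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| Capacity with one qubit | 0.667 | 0.706 | 0.752 | 0.808 | 0.901 |
| One state at a time | 0.667 | 0.545 | 0.438 | 0.341 | 0.222 |

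As $k$ grows, the first row tends to one and the second to zero.

For $k=50$, Proposition 2(b) shows that 22 qubits give 99% of the infinite-memory capacity. The per-link buffering of Section V-B needs at least 2500.

These gains rely on storage and processing at the users, whereas [6] gives each user a single qubit. We also note that our constant $A$ in Theorem 3 is large, so the bipartite coding advantage is established only for large $m$.

## VIII. Conclusion

Letting the users take turns simulating the switch bounds every protocol by the speed of a finite Markov chain. With ideal operations and unlimited user memories, this bound is the exact capacity for $k$-party GHZ states when the links are identical, when $k=2$, and when one link is slowest and the memory is large enough. For Bell pairs under the stability condition, it gives the loss up to a constant factor.

We have not determined the exact capacity for $n<k$, and for $3\le n<k$ the loss exponent is also open. For $n=k\ge3$, unequal links with small memory or with ties for the slowest rate remain open, as do matching protocols under decoherence.

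## Appendix A: Proof of Lemma 1

Write the shared state as $\psi=2^{-e/2}\sum_{w\in\{0,1\}^e}\bigotimes_i|w_{(i)}\rangle$, where $w_{(i)}$ lists the bits of the pairs held by party $i$. Each bit occurs at exactly two parties. Summing out the bits one at a time with the Cauchy–Schwarz inequality gives, for any vectors $u_i$ (see [11, Lemma 1]),
$$
|\langle u_1\otimes\dots\otimes u_r|\psi\rangle|^2\le2^{-e}\prod_i\|u_i\|^2.\tag{7}
$$

The protocol, including the discarding of unused registers, has product Kraus operators $T_t=\bigotimes_iT_{t,i}$. For $x\in\{0,1\}^K$, define
$$
\beta_t=4^{-e}\prod_i\operatorname{Tr}T_{t,i}^\dagger T_{t,i},\qquad p_{t,x}=|\langle x,\dots,x|T_t|\psi\rangle|^2,\qquad p_t=\sum_xp_{t,x}.
$$
Since $\sum_tT_t^\dagger T_t=I$ on a space of dimension $4^e$, we have $\sum_t\beta_t=1$ and $\sum_tp_t\le1$.

By (7) and Hölder's inequality,
$$
\sum_xp_{t,x}^{1/r}\le2^{-e/r}\sum_x\prod_i\big\|T_{t,i}^\dagger|x\rangle\big\|^{2/r}\le(2^e\beta_t)^{1/r}.
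$$
Put $\kappa=r/(2r-2)\in(0,1]$, so that $\kappa/r+(1-\kappa)=1/2$. A second application of Hölder's inequality gives
$$
\Big(\sum_xp_{t,x}^{1/2}\Big)^2\le\Big(\sum_xp_{t,x}^{1/r}\Big)^{2\kappa}p_t^{2-2\kappa}\le(2^e\beta_t)^{\frac1{r-1}}\,p_t^{\frac{r-2}{r-1}}.
$$
The fidelity is at most $2^{-K}\sum_t(\sum_xp_{t,x}^{1/2})^2$. A final application of Hölder's inequality, over $t$, bounds this by $2^{e/(r-1)-K}$. ∎

## Appendix B: Derivations for $k$-Partite Entanglements

### A. Proof of Proposition 2

*Part (a).* Keep one open group. An arriving user joins it unless that user is already a member or the group has $n$ members. In those two cases, the group is closed and the arriving pair starts the next one.

The group sizes are i.i.d., and
$$
P(\text{size}\ge j)=\prod_{i=1}^{j-1}(1-i/k),\qquad 1\le j\le n.
$$
Their mean $\bar s$ is therefore at least $Q(n)$. By symmetry and Lemma 2, the rate $\gamma(1-1/\bar s)/(n-1)$ is achievable. When $n=k$, we have $\bar s=Q(k)$ and the protocol is that of Theorem 1, so equality holds.

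*Part (b).* Write $v=\mu(1+u)$. By (5), the relative loss is $u/(k-1)$. Every token has long-run speed $v$, so drags occur at total rate $k\mu u$.

For $0<\sigma\le1$, let
$$
W=\sum_le^{\sigma z_l},\qquad w_l=e^{\sigma z_l}/W.
$$
Since $0\le\ln W-\sigma z^*\le\ln k$, the long-run growth rate of $\ln W$ is $\sigma\mu(1+u)$.

For the upper bound, take $\sigma=(\ln4k)/m$. An arrival on link $l$ that causes $j$ drags raises $\ln W$ by at most $(e^\sigma-1)(w_l+je^{-\sigma m})$. Since $\sum_lw_l=1$,
$$
\sigma(1+u)\le(e^\sigma-1)(1+u/4)\le\sigma+\sigma^2+\sigma u/2.
$$
Hence $u\le2\sigma$.

For the lower bound, take $\sigma=(\ln k)/m$. Any two tokens are within $m$ of each other, so $w_l\le k/(2k-1)\le2/3$. By concavity, an arrival on link $l$ raises $\ln W$ by at least
$$
\ln\big(1+(e^\sigma-1)w_l\big)\ge\tfrac32w_l\,\phi(\sigma),\qquad\phi(\sigma):=\ln\frac{1+2e^\sigma}3.
$$
We have $\phi(0)=0$, $\phi'(0)=2/3$, and $\phi''(\sigma)=2e^\sigma/(1+2e^\sigma)^2\ge1/8$ on $[0,1]$. Thus
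$$
\sigma(1+u)\ge\tfrac32\phi(\sigma)\ge\sigma+\tfrac3{32}\sigma^2,
$$
which gives $u\ge\sigma/11$. ∎

### B. Proof of Theorem 2(b)

*1) The protocol.* Fix $\xi\in(0,1)$ such that $(1-\xi)\mu_j>\mu_1$ for all $j\ge2$. Mark each arrival on links $2,\dots,k$ independently with probability $\xi$.

The memory has $m-1$ *main* slots and one *spare* slot. At any time it holds either only unprocessed qubits of link 1, or only open groups with members in $\{2,\dots,k\}$. Such a group is *complete* if it contains all of $2,\dots,k$. Let
$$
w=m-\#\{\text{open groups}\}+\#\{\text{stored qubits of link 1}\}\in\{0,\dots,2m\}.
$$
Arrivals are handled as follows.

- *Link 1.* If there is an open group, user 1 joins one and it is closed. A complete main group is chosen whenever one exists. If there is no open group, the qubit is stored, or discarded if $w=2m$.
- *Link $j\ge2$, with $w>0$.* If a qubit of link 1 is stored, the two are swapped. Otherwise the arrival opens a group in an empty slot.
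- *Link $j\ge2$, with $w=0$, unmarked.* User $j$ joins a main group that lacks it. If there is none, the arrival is discarded.
- *Link $j\ge2$, with $w=0$, marked.* If the spare group is complete, it is closed and the arrival opens a new spare group. Otherwise $j$ joins the spare group, or the arrival is discarded if $j$ is already a member.

The variable $w$ is a birth-death process with birth rate $\mu_1$ and death rate $\gamma-\mu_1$. Hence GHZ states shared by user 1 and at least one other user are produced at rate exactly $\lambda_1(m)$. Call such a state *deficient* if it misses some user.

The last rule produces GHZ states on $\{2,\dots,k\}$, which we call *spares*. One spare repairs one deficient state. Measurements in the $X$ basis reduce the deficient state to a Bell pair between user 1 and some member $j$. User $j$ then joins user 1 to the spare. It therefore suffices to show that, for large $m$, spares are produced faster than deficient states.

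*2) The rate of spares.* In steady state, $P(w=0)\ge1-\rho_1$. Starting from $w=0$, any $k$ consecutive marked arrivals with labels $2,3,\dots,k,2$ produce a spare. Each spare is counted by at most $k$ such windows. The rate of spares is thus at least
$$
\frac\gamma k(1-\rho_1)(\xi\mu_1/\gamma)^k>0,
$$
a bound that does not depend on $m$.

*3) The rate of deficient states.* For $j\ge2$, let $y_j$ be $w$ plus the number of open main groups that lack $j$. The rules have three consequences:

- an arrival on link 1 raises $y_j$ by at most one;
- no other arrival raises $y_j$;
- an unmarked arrival on link $j$ lowers $y_j$ by one if it is positive.

So $y_j$ is bounded pathwise by an M/M/1 queue with arrival rate $\mu_1$ and service rate $(1-\xi)\mu_j$, started at the same value. This queue is stable, and its stationary law does not depend on $m$. By a union bound, the long-run fraction of time during which $\sum_jy_j\ge m-1$ tends to zero as $m\to\infty$.

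Suppose instead that $\sum_jy_j<m-1$. There are at least $m-1-w$ open main groups, and the number of incomplete ones is at most
$$
\sum_j(y_j-w)\le\sum_jy_j-w<m-1-w.
$$
A complete main group then exists, and the next arrival cannot produce a deficient state. The rate of deficient states therefore tends to zero as $m\to\infty$. For all large $m$, it is below the rate of spares. ∎

## Appendix C: Derivations for Bipartite Entanglements

### A. Proof of the Upper Bound in Theorem 3

*1) The protocol.* Put $M=m-2k$. We may assume $M\ge g$, since the finitely many smaller values of $m$ can be absorbed into $A$.

Reserve $2k$ qubits as a *tray* with two places per link. The other $M$ qubits hold $b$ blocks and a queue of $y$ unprocessed qubits from a single link. The space available to the queue is $\delta=M-gb$. We keep $\delta\ge\delta_{\min}$, where $\delta_{\min}\in[g,2g)$ is congruent to $M$ modulo $g$.

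The protocol runs in rounds, each starting with an empty queue. At the start of a round, if the tray is full and $\delta>\delta_{\min}$, the tray is converted into a block.

Let the next arrival be on link $l$. If the tray has a free place for it, it goes there and the round ends. Otherwise it starts the queue, and the following rules apply until the queue is empty.

- An arrival on another link is swapped with a queued qubit.
- An arrival on link $l$ is queued if $y<\delta$.
- If $y=\delta$ and $b\ge1$, an arrival on link $l$ triggers the release of a block to $l$, using $g$ of the $y+1$ available pairs. Thus $y\to y+1-g\ge1$ and $\delta\to\delta+g$.
- If $y=\delta$ and $b=0$, an arrival on link $l$ is discarded.

By Lemma 3, all link pairs that are not discarded yield Bell pairs at the ratio two to one, apart from a bounded number still pending. The throughput is therefore $\gamma/2$ minus half the discard rate.

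*2) One round.* Suppose a queue of link $l$ starts when $\delta=\delta_0$. The quantity $h=y+\delta$ starts at $\delta_0+1$. It rises by one at each arrival on link $l$ and falls by one at every other arrival. The only exception is a discard, which occurs at $h=2M$ and leaves $h$ unchanged. The unconstrained walk with these steps has negative drift, so the round ends almost surely. That walk ever rises by $j$ with probability $\rho_l^{\,j}\le\rho^j$.

The $j$th discard of the round requires the unconstrained walk to reach $2M+j$. Hence
$$
\mathbb E[\text{discards in the round}\mid\delta_0]\le\sum_{j\ge1}\rho^{2M+j-\delta_0-1}=\frac{\rho^{2M}}{1-\rho}\,\rho^{-\delta_0}.\tag{8}
$$

Let $V=\rho^{-\delta}$, which increases only at releases. A release at $\delta=d\ge\delta_0$ occurs at most once in the round. It requires $h$ to reach $2d+1$, and it raises $V$ by at most $\rho^{-d-g}$. The expected total increase of $V$ in the round is thus at most
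$$
\sum_{d\ge\delta_0}\rho^{2d-\delta_0}\rho^{-d-g}=\frac{\rho^{-g}}{1-\rho}=:A_1.
$$

*3) Many rounds.* Let $V_i$ be the value of $V$ at the start of round $i$, before any conversion. Put $p=(\min_l\mu_l/\gamma)^{2k}$.

With conditional probability at least $p$, the next arrivals are exactly the ones that the tray lacks, of which there are at most $2k$. If $\delta>\delta_{\min}$, a block is then formed in one of rounds $i,\dots,i+2k$, before any release. This lowers $V$ by $(1-\rho^g)V_i$. If $\delta=\delta_{\min}$, then $V_i\le\rho^{-2g}$. Combining the two cases,
$$
\mathbb EV_{i+2k+1}\le\mathbb EV_i-p(1-\rho^g)\big(\mathbb EV_i-\rho^{-2g}\big)+(2k+1)A_1.
$$
Consequently,
$$
\limsup_{i\to\infty}\mathbb EV_i\le A_2:=\rho^{-2g}+\frac{(2k+1)A_1}{p(1-\rho^g)},
$$
and $A_2$ does not depend on $m$.

In round $i$ we have $\rho^{-\delta_0}\le V_i$, and the first $N$ arrivals lie within the first $N$ rounds. By (8), the long-run mean number of discards per arrival is at most $A_2\,\rho^{2m-4k}/(1-\rho)$. This proves (6). ∎

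### B. Proof of Proposition 3

Divide the arrivals into windows of length $6L$. At the start of a window, let $x_j$ be the stock of link $j$, and choose a link $l$ with the largest stock. Then
$$
Y:=x_l-\sum_{j\ne l}x_j\ge-(1-2/k)m.
$$
An arrival raises $Y$ by one if it is on link $l$ and lowers it by one otherwise. A swap never lowers $Y$, and $Y\le m$ between arrivals.

Since $L>2m(k-1)/k$, a qubit must be discarded in the window if the arrivals on link $l$ ever outnumber the others by $L$. Over an unlimited horizon, this excess is reached with probability $\rho^L$.

Conditioned on reaching $L$, the walk up to that time has its up and down probabilities exchanged. Its drift is then $(k-2)/k\ge1/3$, so its mean hitting time is at most $3L$. By Markov's inequality, each window contains a discard with conditional probability at least $\rho^L/2$.

The discard rate is therefore at least $\gamma\rho^L/(12L)$. Each delivered pair consumes two link pairs, which gives the stated bound. ∎
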